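\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent{\bf Proof}\hspace*{1em}}{\hfill\rule{7pt}{7pt}\par\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Compressed Hypothesis Testing:\\ the Costs of Sparsity and Noise Add}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$ independent random variables, $k$ follow an anomalous distribution, and each measurement returns one linear combination of fresh realizations. Xu and Lai showed that $O(k\log(n)/E)$ measurements identify the anomalous variables if some design gives Chernoff information at least $E$ between every two hypotheses. Under the same assumption, for arbitrary distributions and all $k\le n/3$, we show that
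\[
O\left(1+\frac{k\log(n/k)}{1+E}+\frac{\log(n/\delta)}{E}\right)
\]
non-adaptive measurements achieve error probability $\delta$. In the worst case over distributions, this is optimal up to a universal constant for all $n$, $k$, $E$ and $\delta\le1/8$, even among adaptive procedures. The new measurements come from one vector of the given design, by setting entries to zero and permuting. We also show that $O((k+1/E)\log(n/\delta))$ measurements suffice when the search over $\binom nk$ hypotheses is replaced by one binary test per variable. The main tool is a reverse Poincar\'e inequality for the square root of the density of a sum of independent random variables.
\end{abstract}

\section{Introduction}

Monitoring a large system often comes down to finding the few components whose statistics are unusual, such as congested links in a network or occupied bands in a spectrum. Suppose that $k$ of $n$ independent random variables follow a distribution $f_2$ and the others follow $f_1$. Instead of sampling the variables one at a time, Xu and Lai \cite{XL} proposed to observe linear combinations of them. Their main theorem states that $O(k\log(n)/E)$ such observations suffice, where $E$ is the smallest Chernoff information between two hypotheses.

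This bound is the product of two costs. The factor $k\log n$ accounts for the number of hypotheses, and the factor $1/E$ accounts for the noise. Both are often large. For a fixed shift in the mean of a Gaussian, for instance, every design has $E=O(1/n)$. It is therefore natural to ask whether the two costs have to be multiplied.

In this paper, we show that they only have to be added. For $E\le1$, and with no further assumption on $f_1$ and $f_2$, error probability $\delta$ is achievable with
\[
O\left(k\log\frac nk+\frac1E\log\frac n\delta\right)
\]
measurements (Theorem \ref{thm:main}). At $\delta=1/n$, this improves the bound of \cite{XL} by a factor of order at least $\min\{k,1/E\}$. Neither term can be reduced (Theorem \ref{thm:minimax}). Nearly the same bound is attained by testing each variable separately (Theorem \ref{thm:separate}). As a consequence, whenever the best achievable Chernoff information is at most $1/k$ and $\delta$ is at most $1/n$, we obtain the optimal order of the number of random measurements for each individual pair $(f_1,f_2)$ (Theorem \ref{thm:instance}).

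The difficulty is that most wrong hypotheses differ from the true one in many positions, and the assumption does not make them any easier to reject. Indeed, the product bound can be tight if the given design is left unchanged (Section \ref{sec:examples}). We therefore remove variables from the mixture until a minimal informative set remains. We prove that on such a set the contributions of different variables accumulate.

The extended version of \cite{XL} by Cho, Xu and Lai \cite{CXL} has the same product bound, and adds message passing and LASSO decoders that are evaluated numerically; see also \cite{TSP}. We know of no better bound for general distributions. Durgin et al.\ \cite{Durgin} prove consistency of efficient decoders for Gaussian variables. Ramesh, Murthy and Tyagi \cite{RMT} obtain tight bounds in a related model with subgaussian signals and random subgaussian measurements. Aksoylar, Atia and Saligrama \cite{AAS} and Scarlett and Cevher \cite{SC} treat general sparse observation models under a given random design. Their conditions involve one conditional information quantity for each possible overlap with the true set. We use the same grouping of hypotheses by overlap; what is new is that the single number $E$ controls all overlaps once the design is modified. Two other ideas come from group testing. One is to limit the size of a pool \cite{AJS}. The other is to decode items separately, which is due to Malyutov and Mateev \cite{MM} and was developed in \cite{SCsep}.

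Section \ref{sec:model} describes the model. Section \ref{sec:critical} selects the variables to be mixed and proves the reverse Poincar\'e inequality. Sections \ref{sec:one} and \ref{sec:many} give the two algorithms and their sample bounds. Section \ref{sec:examples} gives the examples behind the lower bounds, Section \ref{sec:optimal} characterizes the optimal number of samples, and Section \ref{sec:conclusion} lists open questions.

\section{Mathematical Models}\label{sec:model}

Let $1\le k\le n/3$. Let $f_1,f_2$ be known probability measures on $\R$, which may depend on $n$ and $k$. An unknown set $S\subseteq[n]$ has size $k$. At time $t=1,\dots,m$, we observe a vector $A^t\in\R^n$ and
\[
Y_t=\sum_{j=1}^n A^t_jX^t_j .
\]
The $X_j^t$ are independent, with law $f_2$ for $j\in S$ and $f_1$ otherwise. The error probability of a procedure is $\max_S\Pr(\widehat S\ne S)$.

We write $P^a_S$ for the law of one observation taken with the vector $a$, and use this notation for vectors and sets of any size. Sets are identified with their $0/1$ label vectors. We write $T+i$ for $T\cup\{i\}$ and $T-i$ for $T\setminus\{i\}$. The \emph{distance} between two sets of equal size is $|S\setminus S'|$. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants. Measures are identified with their densities with respect to a common dominating measure. The norm $\|\cdot\|$ is the $L^2$ norm.

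A \emph{design} is the law of a random vector $A$, from which $A^1,\dots,A^m$ are drawn independently. The inner conditional Chernoff information of \cite{XL} is
\[
IC(S,S')=\sup_{0<\lambda<1}\ -\log\Ex_A\int (P_S^A)^\lambda (P_{S'}^A)^{1-\lambda}.
\]
For a time-invariant measurement, $A$ is constant and this is the ordinary Chernoff information. We call $(f_1,f_2)$ \emph{$E$-separated} if some design has $IC(S,S')\ge E>0$ for all distinct $k$-sets $S,S'$.

We work with the squared Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|^2$. For a signed measure $\nu$, we put $\chi(\nu\mid P)=\int\nu^2/P$. We use the following standard facts; see \cite[Ch.~2]{Tsy} for (F2).
\begin{itemize}
\item[(F1)] $H$ is jointly convex, and $H(P,Q)\le2H(P,R)+2H(R,Q)$. For a finite measure $R$, data processing gives $H(P*R,Q*R)\le\|R\|_1H(P,Q)$. In particular, removing from a measurement variables on which two hypotheses agree cannot decrease $H$.
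\item[(F2)] For probability measures, $\|P-Q\|_1\le2\sqrt{H(P,Q)}$. The \emph{affinity} $\int\sqrt{PQ}=1-H(P,Q)/2$ multiplies over independent observations, and bounds both error probabilities of the likelihood ratio test with threshold one. If some test has both error probabilities at most $\delta$, then the affinity is at most $2\sqrt\delta$.
\item[(F3)] $\chi(P-Q\mid P+Q)\le2H(P,Q)$. For a signed measure $R$, data processing under addition gives $\chi(\nu*R\mid P*|R|)\le\|R\|_1\,\chi(\nu\mid P)$.
\item[(F4)] Put $\Var F=\Ex\|F-\Ex F\|^2$. For a random measure $Z$ with an independent copy $Z'$,
\[
\Var\sqrt Z\le\Ex H(Z,\Ex Z)\le\Ex H(Z,Z')=2\Var\sqrt Z .
\]
\end{itemize}
The function of $\lambda$ in the definition of $IC$ is concave and nonnegative. Evaluating it at $\lambda=1/2$ gives
\begin{equation}\label{eq:IC}
\tfrac12IC(S,S')\le-\log\left(1-\tfrac12\Ex_AH(P_S^A,P_{S'}^A)\right)\le IC(S,S').
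\end{equation}

Finally, for $b\in\R^N$, let $\phi_b(\ell,d)$ be the average of $H(P^b_S,P^b_{S'})$ over all pairs of $\ell$-subsets of $[N]$ at distance $d$. If $A$ is a uniformly random permutation of $b\in\R^n$, then $\Ex_AH(P^A_S,P^A_{S'})=\phi_b(k,d)$ for every pair of $k$-sets at distance $d$.

\section{Choosing the Variables to Mix}\label{sec:critical}

\subsection{Critical Sets}

Fix $a\in\R^n$. Let $a_T$ be $a$ with its entries outside $T$ set to zero, and write $P^T_\sigma=P^{a_T}_\sigma$. For the analysis, let the labels $\sigma_j$ be independent Bernoulli variables with mean $p=k/n$ and variance $v=p(1-p)$. Let $\sigma^{i\to\alpha}$ be $\sigma$ with its $i$-th label set to $\alpha\in\{0,1\}$. Define
\[
h_i(T)=\Ex H\left(P^{T+i}_{\sigma^{i\to0}},P^{T+i}_{\sigma^{i\to1}}\right),\qquad D(T)=v\sum_{i\in T}h_i(T).
\]
Thus $h_i(T)$ measures how visible the label of $i$ is when all other labels are known.

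Put $F(\sigma)=\sqrt{P^T_\sigma}$ and $\partial_iF=F(\sigma^{i\to1})-F(\sigma^{i\to0})$. Expand $F$ in the orthonormal basis $\prod_{j\in I}\big((\sigma_j-p)/\sqrt v\big)$, $I\subseteq T$, as in \cite[Ch.~8]{OD}. Let $w_I$ be the squared norm of the coefficient of $I$. Parseval's identity gives
\begin{equation}\label{eq:poincare}
\Var F=\sum_{I\ne\emptyset}w_I\le\sum_I|I|w_I=v\sum_{i\in T}\Ex\|\partial_iF\|^2=D(T).
\end{equation}
The bound $\Var F\le v\sum_i\Ex\|\partial_iF\|^2$ is the Poincar\'e inequality, and it holds for any $L^2$-valued function of the labels. Similarly, if $\sigma'$ is obtained by resampling the labels in a random set $B$ independent of $\sigma$, then
\begin{equation}\label{eq:resample}
\Ex H(P^T_\sigma,P^T_{\sigma'})=2\sum_I\Pr(B\cap I\ne\emptyset)\,w_I .
\end{equation}

We call a nonempty set $T$ \emph{$\tau$-critical} if
\[
D(T')\le\min\{\tau,D(T)\}\quad\text{for every proper subset }T'\text{ of }T.
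\]
Split such a set into $T_1$ and $T_2$ by independent fair coins. Since $h_i(T_1)$ does not depend on whether $i\in T_1$,
\begin{equation}\label{eq:half}
v\sum_{i\in T}\Ex h_i(T_1)=2\,\Ex D(T_1)\le2D(T).
\end{equation}

\begin{lemma}\label{lem:exist}
There is a universal constant $\kappa\ge1$ with the following properties.

(a) Let $i\in T$ and $|T|-1\le n/3$. If $K$ is a uniform $(k-1)$-subset of $[n]-i$, then the law of its labels on $T-i$ is at most $\kappa$ times the law of $\sigma_{T-i}$.

(b) Let $(f_1,f_2)$ be $E$-separated with $E\le1$. Then the design contains a vector $a$ such that, for all $\tau>0$ and $0<\epsilon\le1/3$, some $\tau$-critical set $T$ satisfies
\[
|T|-1\le\epsilon n,\qquad D(T)\ge\min\{\tau,\ \epsilon kE/(12\kappa)\}.
\]
\end{lemma}

\begin{pf}
(a) The set $K$ is obtained by conditioning $n-1$ independent labels to have sum $k-1$. At a pattern with $j$ ones, the ratio of the two laws is therefore
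\[
\frac{\Pr(\mathrm{Bin}(n-|T|,p)=k-1-j)}{\Pr(\mathrm{Bin}(n-1,p)=k-1)} .
\]
Since $np=k$, the value $k-1$ is a mode of $\mathrm{Bin}(n-1,p)$. By Stirling's formula, the largest atom of $\mathrm{Bin}(N,p)$ is $\asymp(1+Nv)^{-1/2}$. As $n-|T|\ge(n-1)/2$, the ratio is bounded.

(b) By \eqref{eq:IC}, every pair of hypotheses has $\Ex_AH\ge2(1-e^{-E/2})\ge E/2$. So some value $a$ of $A$ has $\phi_a(k,1)\ge E/2$. Put $u_i=\Ex H(P^a_K,P^a_{K+i})$, with $K$ as in (a). A pair at distance one has the form $K+i,K+j$. Comparing both sets with $K$ by (F1) gives $\sum_iu_i\ge nE/8$.

Let $T_0$ consist of the $\lceil\epsilon n\rceil$ indices with the largest $u_i$. By (F1) and (a), $u_i\le\kappa h_i(T_0)$ for $i\in T_0$. Since $v\ge2k/(3n)$, we get $D(T_0)\ge\epsilon kE/(12\kappa)$. Now take an inclusion-minimal $T\subseteq T_0$ with $D(T)\ge\min\{\tau,D(T_0)\}$. Minimality makes it $\tau$-critical.
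\end{pf}

\subsection{A Reverse Poincar\'e Inequality}

The next lemma concerns a binary test observed through additive noise whose law is random but varies little. If the noise leaves a large part of the Hellinger distance intact, then the difference of the square root densities has a large mean.

\begin{lemma}\label{lem:noise}
Let $U^0,U^1$ be probability measures and $h=H(U^0,U^1)$. For a finite measure $R$, put $g_R=\sqrt{U^1*R}-\sqrt{U^0*R}$. Let $R,R'$ be i.i.d.\ random probability measures taking finitely many values, and let $\eta=\frac12\Ex\|R-R'\|_1$. Then
\[
\Ex\|g_R\|^2\le2\|\Ex g_R\|^2+\left(\tfrac14+16\sqrt\eta\right)h .
\]
\end{lemma}

\begin{pf}
Take independent copies $R_1,\dots,R_{64}$, and let $M=\min_jR_j$. Each measure $R_j-M$ has mass $\beta=1-\|M\|_1$. Since $R_1-M\le\sum_j(R_1-R_j)_+$, we have $\Ex\beta\le64\eta$.

Put $s_R=\sqrt{U^1*R}+\sqrt{U^0*R}$. This function increases with $R$, and $g_Rs_R=(U^1-U^0)*R$ is additive in $R$. With the convention $0/0=0$, it follows that
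\[
g_{R_j}=\theta_jg_M+e_j,\qquad\theta_j=\frac{s_M}{s_{R_j}}\in[0,1],\qquad e_j=\frac{s_{R_j-M}}{s_{R_j}}\,g_{R_j-M}.
\]
By (F1), $\|g_{R_j}\|\le\sqrt h$, $\|g_M\|\le\sqrt h$ and $\|e_j\|\le\sqrt{\beta h}$. Hence
\[
\|g_{R_j}\|^2-\langle g_{R_j},g_M\rangle
=\langle g_{R_j},e_j\rangle-\langle e_j,(1-\theta_j)g_M\rangle-\int\theta_j(1-\theta_j)g_M^2\le2\sqrt\beta\,h .
\]
Let $\bar g=\frac1{64}\sum_jg_{R_j}$. Averaging over $j$ and taking expectations gives
\[
\Ex\|g_R\|^2\le\sqrt h\;\Ex\|\bar g\|+16\sqrt\eta\,h .
\]
By independence, $\Var\bar g\le h/64$, so $\Ex\|\bar g\|\le\|\Ex g_R\|+\sqrt h/8$. The inequality $\sqrt h\,x\le h/8+2x^2$ finishes the proof.
\end{pf}

\begin{lemma}\label{lem:reverse}
Let $\tau_0=2^{-29}$ and $0<\rho\le1$. If $T$ is $(\tau_0/\rho)$-critical, then
\[
\sum_{I\subseteq T}\min\{1,\rho|I|\}\,w_I\ge\frac{\rho D(T)}{16}.
\]
In particular, if $T$ is $\tau_0$-critical, then $\Var F\ge D(T)/16$.
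\end{lemma}

\begin{pf}
Fix $i\in T$, and split $T$ at random as in \eqref{eq:half}. Let $B$ contain each element of $T_2-i$ independently with probability $\rho$. Condition on the split, on $B$, and on the labels outside $B$. Apply Lemma \ref{lem:noise} with
\[
U^\alpha=P^{T_1+i}_{\sigma^{i\to\alpha}},\qquad R=P^{T_2-i}_\sigma,
\]
where $R$ is random through $\sigma_B$. Then $g_R=\partial_iF$.

Now condition only on the split. The quantity $h$ depends on $\sigma_{T_1-i}$ and has mean $h_i(T_1)$. The quantity $\eta$ depends on $B$ and on labels in $T_2-i$, so it is independent of $h$. By (F2), and by \eqref{eq:resample} applied to the proper subset $T_2-i$,
\[
\Ex\eta^2\le\Ex H(R,R')\le2\rho D(T_2-i)\le2^{-28}.
\]
Thus $16\,\Ex\sqrt\eta\le1/8$. Writing $\Ex_{\sigma_B}$ for the average over the labels in $B$, and removing all conditioning, we obtain
\[
h_i(T)\le2\,\Ex\|\Ex_{\sigma_B}\partial_iF\|^2+\tfrac38\,\Ex h_i(T_1).
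\]

Unconditionally, $B$ contains each element of $T-i$ independently with probability $\rho/2$. Therefore
\[
v\,\Ex\|\Ex_{\sigma_B}\partial_iF\|^2=\sum_{I\ni i}(1-\rho/2)^{|I|-1}w_I .
\]
Summing over $i$ and using \eqref{eq:half} gives
\[
D(T)\le2\sum_I|I|(1-\rho/2)^{|I|-1}w_I+\tfrac34D(T).
\]
So the last sum is at least $D(T)/8$. Finally, $\frac\rho2|I|(1-\rho/2)^{|I|-1}$ equals $\Pr(\mathrm{Bin}(|I|,\rho/2)=1)$, and is thus at most $\min\{1,\rho|I|\}$.
\end{pf}

\section{Taking Permutations of One Vector}\label{sec:one}

In this section, every measurement is a random permutation of one vector $a_T$. Each variable is tested on its own, with the other anomalous variables treated as noise.

\subsection{Algorithm}

For $i\in T$, let $Q_i^1$ be the average of $P^T_S$ over the $k$-sets that contain $i$. Let $Q_i^0$ be the average over the $k$-sets that avoid $i$.

\medskip\noindent\textbf{Algorithm 1: One test per variable.}
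\begin{itemize}
\item Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[n]$, and measure with $A^t_j=(a_T)_{\pi_t(j)}$.
\item For each $j\in[n]$ and $\alpha\in\{0,1\}$, compute $L_j^\alpha=\prod_{t:\,\pi_t(j)\in T}Q^\alpha_{\pi_t(j)}(Y_t)$.
\item Output $\widehat S=\{j:L_j^1>L_j^0\}$.
\end{itemize}
Decoding takes at most $2mn$ evaluations of univariate densities, all of which are fixed before any data are seen.

\subsection{Number of Samples}

We first show that, on a critical set, not knowing the other labels costs only a constant factor. With $K$ as in Lemma \ref{lem:exist}(a), we have $Q_i^1=\Ex P^T_{K+i}$. Put $\widetilde Q_i^0=\Ex P^T_K$.

\begin{lemma}\label{lem:unknown}
There are universal constants $\tau_1,c_1>0$ such that every $\tau_1$-critical set $T$ with $|T|-1\le n/3$ satisfies
\[
v\sum_{i\in T}H(\widetilde Q_i^0,Q_i^1)\ge c_1D(T).
\]
\end{lemma}

\begin{pf}
Let $\tau_1\le\tau_0$. The implied constants below do not depend on $\tau_1$. By \eqref{eq:half}, we can fix a split of $T$ with
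\begin{equation}\label{eq:split}
v\sum_{i\in T}\big(h_i(T_1)+h_i(T_2)\big)\le4D(T).
\end{equation}

\emph{Step 1: averaging.} Write $P=P^T_\sigma$, $\bar P=\Ex P$ and
\[
G=\tfrac13\big(P+\Ex[P\mid\sigma_{T_1}]+\bar P\big),
\]
so that $\Ex G=\bar P$. The function $\psi(x)=x^2/(1+|x|)$ is even and convex. It satisfies $\psi(tx)\le t^2\psi(x)$ for $t\ge1$, and $\psi(z-1)\asymp(\sqrt z-1)^2$ for $z\ge0$. The functions $\xi=P/\bar P-1$ and $\zeta=G/\bar P-1$ are related by
\[
\xi=3\zeta-\tfrac32\Ex[\zeta\mid\sigma_{T_1}].
\]
Jensen's inequality thus gives $\Ex\psi(\xi)\lesssim\Ex\psi(\zeta)$ pointwise. Integrating against $\bar P$ gives $\Ex H(P,\bar P)\lesssim\Ex H(G,\bar P)$. By Lemma \ref{lem:reverse}, (F4) and the Poincar\'e inequality,
\begin{equation}\label{eq:G}
D(T)\lesssim\Var\sqrt P\lesssim\Var\sqrt G\le v\sum_{i\in T}\Ex\|\partial_i\sqrt G\|^2 .
\end{equation}

\emph{Step 2: one coordinate.} Fix $i\in T$, and define
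\[
Z_0^\alpha=P^T_{\sigma^{i\to\alpha}},\qquad Z_1^\alpha=\Ex[Z_0^\alpha\mid\sigma_{T_1-i}],\qquad Z_2^\alpha=\Ex Z_0^\alpha .
\]
Put $\Delta_l=Z_l^1-Z_l^0$, $\Sigma_l=Z_l^1+Z_l^0$ and $\Sigma=\Sigma_0+\Sigma_1+\Sigma_2$. Also put $s=|\Delta_0|+|\Delta_1|+|\Delta_2|$ and $G^\alpha=G(\sigma^{i\to\alpha})$.

Whether $i$ lies in $T_1$ or in $T_2$, we have $|G^1-G^0|\le s$. Since $1-p\ge2/3$, we also have $G^0\ge\frac29(Z_0^0+Z_1^0+Z_2^0)$, and so $\Sigma\le9(G^0+s)$. Therefore
\[
\big(\sqrt{G^1}-\sqrt{G^0}\big)^2\le\frac{2(G^1-G^0)^2}{G^0+|G^1-G^0|}\le\frac{2s^2}{G^0+s}\le\frac{18s^2}{\Sigma}.
\]
As $s\le3|\Delta_2|+2|\Delta_1-\Delta_2|+|\Delta_0-\Delta_1|$, this yields
\begin{equation}\label{eq:onecoord}
\Ex\|\partial_i\sqrt G\|^2\lesssim\chi(\Delta_2\mid\Sigma_2)+r_i,
\end{equation}
where $r_i=\Ex\chi(\Delta_0-\Delta_1\mid\Sigma)+\Ex\chi(\Delta_1-\Delta_2\mid\Sigma)$.

\emph{Step 3: the remainder is small.} Let $U^\alpha=P^{T_1+i}_{\sigma^{i\to\alpha}}$, $R=P^{T_2-i}_\sigma$ and $\bar R=\Ex R$. Then
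\[
\Delta_0-\Delta_1=(U^1-U^0)*(R-\bar R),\qquad\Sigma\ge(U^1+U^0)*|R-\bar R|.
\]
By (F3), $\chi(\Delta_0-\Delta_1\mid\Sigma)\le2H(U^0,U^1)\|R-\bar R\|_1$. The two random factors are independent. By (F2), (F4) and \eqref{eq:poincare},
\[
\Ex\|R-\bar R\|_1\le2\sqrt{2D(T_2-i)}\le2\sqrt{2\tau_1}.
\]
The same argument applies to $\Delta_1-\Delta_2$, with $U^\alpha=\Ex P^{T_2+i}_{\sigma^{i\to\alpha}}$ and $R=P^{T_1-i}_\sigma$. In that case $H(U^0,U^1)\le h_i(T_2)$ by convexity. Thus $r_i\lesssim\sqrt{\tau_1}\,(h_i(T_1)+h_i(T_2))$, and \eqref{eq:split} gives
\begin{equation}\label{eq:rem}
v\sum_{i\in T}r_i\lesssim\sqrt{\tau_1}\,D(T).
\end{equation}

\emph{Step 4: a fixed number of anomalies.} By Lemma \ref{lem:exist}(a), there is a function $W$ of $\sigma_{T-i}$, with $0\le W\le\kappa$ and $\Ex W=1$, such that $\widetilde Q_i^0=\Ex[WZ_0^0]$ and $Q_i^1=\Ex[WZ_0^1]$. Put $\Delta_3=Q_i^1-\widetilde Q_i^0$. Then $\Delta_3-\Delta_2=\Ex[W(\Delta_0-\Delta_2)]$. Since $\Ex\Sigma=3\Sigma_2$, the Cauchy--Schwarz inequality gives
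\[
\chi(\Delta_3-\Delta_2\mid\Sigma_2)\le3\kappa^2\,\Ex\chi(\Delta_0-\Delta_2\mid\Sigma)\le6\kappa^2r_i .
\]
Moreover, $Q_i^1+\widetilde Q_i^0\le\kappa\Sigma_2$, so (F3) gives $\chi(\Delta_3\mid\Sigma_2)\le2\kappa H(\widetilde Q_i^0,Q_i^1)$. Hence $\chi(\Delta_2\mid\Sigma_2)\lesssim H(\widetilde Q_i^0,Q_i^1)+r_i$. Together with \eqref{eq:G}, \eqref{eq:onecoord} and \eqref{eq:rem}, this shows that
\[
D(T)\le Cv\sum_{i\in T}H(\widetilde Q_i^0,Q_i^1)+C\sqrt{\tau_1}\,D(T)
\]
for a universal $C$. Choose $\tau_1$ so that $C\sqrt{\tau_1}\le1/2$.
\end{pf}

\begin{theorem}\label{thm:separate}
There is a universal constant $C$ with the following property. If $(f_1,f_2)$ is $E$-separated, then there is a vector $a_T$ for which Algorithm 1 has error probability at most $\delta\in(0,1)$ whenever
\[
m\ge C\left(k+\frac1E\right)\log\frac n\delta .
\]
\end{theorem}

\begin{pf}
We may assume that $E\le1$. Take $a$ and $T$ from Lemma \ref{lem:exist}(b), with $\tau=\tau_1$ and $\epsilon=\min\{1/3,c_1/(6\kappa)\}$.

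We first compare $\widetilde Q_i^0$ with $Q_i^0$. Let $K$ be a uniform $(k-1)$-subset of $[n]-i$, and let $j$ be uniform outside $K+i$. Then $Q_i^0=\Ex P^T_{K+j}$, and $j$ is uniform on $[n]-i$. Given $j$, the set $K$ is a uniform $(k-1)$-subset of $[n]-j$ conditioned to avoid $i$, an event of probability $(n-k)/(n-1)$. If $j\notin T$, then $P^T_{K+j}=P^T_K$. Convexity and Lemma \ref{lem:exist}(a) now give
\[
H(\widetilde Q_i^0,Q_i^0)\le\Ex H(P^T_K,P^T_{K+j})\le\frac\kappa{n-k}\sum_{j\in T-i}h_j(T).
\]
Summing over $i$, we get
\[
v\sum_{i\in T}H(\widetilde Q_i^0,Q_i^0)\le\frac{\kappa(|T|-1)}{n-k}D(T)\le\frac{c_1}4D(T).
\]
By (F1), $H(Q_i^0,Q_i^1)\ge\frac12H(\widetilde Q_i^0,Q_i^1)-H(\widetilde Q_i^0,Q_i^0)$. Using Lemma \ref{lem:unknown} and $nv\le k$, we obtain
\[
\gamma:=\frac1n\sum_{i\in T}H(Q_i^0,Q_i^1)\ge\frac{c_1D(T)}{4k}\gtrsim\min\{1/k,E\}.
\]

Now fix the true set $S$ and a variable $j$. The pairs $(\pi_t(j),Y_t)$ are i.i.d., and $\pi_t(j)$ is uniform on $[n]$. Given $\pi_t(j)=i\in T$, the law of $Y_t$ is $Q_i^1$ if $j\in S$, and $Q_i^0$ otherwise. By (F2), the variable $j$ is misclassified with probability at most $(1-\gamma/2)^m$. The total error probability is therefore at most $ne^{-m\gamma/2}$.
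\end{pf}

\section{Taking Permutations of Several Vectors}\label{sec:many}

Theorem \ref{thm:separate} already makes the two costs additive. To reach the optimal order for all $k$ and $\delta$, we use a different critical set for each dyadic range of distances between hypotheses.

\subsection{Algorithm}

The input is a list of vectors $b^{(d)}\in\R^n$ with integer weights $m_d$, which are specified in the proof of Theorem \ref{thm:main}.

\medskip\noindent\textbf{Algorithm 2: Likelihood test with several vectors.}
\begin{itemize}
\item Put $m=\sum_dm_d$. Independently for each $t\le m$, choose $d$ with probability $m_d/m$, and let $A^t$ be a uniform permutation of $b^{(d)}$.
\item Output a $k$-set $S$ that maximizes $\prod_tP_S^{A^t}(Y_t)$.
\end{itemize}

\subsection{Number of Samples}

We begin with three elementary comparisons.

\begin{lemma}\label{lem:compare}
Let $b\in\R^N$, $1\le d\le\ell$ and $N-\ell\ge2d$.

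(a) $\phi_b(\ell,d')\le4\phi_b(\ell,d)$ for $0\le d'\le d$.

(b) $\phi_b(\ell,d')\le(8+2d'/d)\,\phi_b(\ell,d)$ for $0\le d'\le\min\{\ell,N-\ell\}$.

(c) If $d\le k\le\ell$ and $N-\ell\ge n-k$, then some $b'\in\R^n$, obtained by deleting entries of $b$, has $\phi_{b'}(k,d)\ge\phi_b(\ell,d)$.
\end{lemma}

\begin{pf}
(a) Given $S,S'$ at distance $d'$, form $S''$ from $\ell-d$ elements of $S\cap S'$ and $d$ elements outside $S\cup S'$. It is at distance $d$ from both sets. Apply a uniform permutation to the triple and use (F1).

(b) Write $d'=rd+d''$ with $0\le d''<d$. Starting from one $\ell$-set, choose $r$ disjoint exchanges, each replacing $d$ of its elements by $d$ outside elements. They generate a cube $\{0,1\}^r$ of sets, with neighbors at distance $d$ and antipodes at distance $rd$. Enflo's inequality \cite{Enflo} states that, for a function $\Psi$ from the uniform cube to a Hilbert space,
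\[
\Ex\|\Psi(x)-\Psi(\mathbf 1-x)\|^2\le\sum_{j=1}^r\Ex\|\partial_j\Psi\|^2 .
\]
Apply it to $\sqrt{P^b_S}$ and average over permutations. This gives $\phi_b(\ell,rd)\le r\phi_b(\ell,d)$. By (F1), $\phi_b(\ell,d')\le2\phi_b(\ell,rd)+2\phi_b(\ell,d'')$, and (a) bounds the last term.

(c) Given a uniform pair $S,S'$ at distance $d$, delete $\ell-k$ random positions of $S\cap S'$ and $N-\ell-(n-k)$ random positions outside $S\cup S'$. By (F1), $H$ does not decrease. Given the deleted positions, the remaining pair is a uniform pair of $k$-sets at distance $d$. So some choice of deleted positions has the stated property.
\end{pf}

The next lemma shows that, for a suitable vector, the separation grows linearly with the distance until it reaches a constant.

\begin{lemma}\label{lem:growth}
Let $(f_1,f_2)$ be $E$-separated with $E\le1$, and let $a$ be as in Lemma \ref{lem:exist}(b). For every $1\le d\le k$, some vector $b^{(d)}$, obtained from $a$ by setting entries to zero, satisfies
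\[
\phi_{b^{(d)}}(k,d)\gtrsim\min\{1,dE\}.
\]
\end{lemma}

\begin{pf}
Put $\rho=d/k$, and take $T$ from Lemma \ref{lem:exist}(b) with $\tau=\tau_0/\rho$ and $\epsilon=1/3$. By Lemma \ref{lem:reverse},
\begin{equation}\label{eq:weights}
\sum_I\min\{1,\rho|I|\}\,w_I\gtrsim\min\{1,dE\}.
\end{equation}
It remains to pass from independent labels to sets of size $k$.

Pad $a_T$ with zeros to get $b\in\R^{4n}$, and give all $4n$ positions independent Bernoulli$(p)$ labels $\sigma$. Draw a uniform perfect matching of the positions. Let each matched pair exchange its labels independently with probability $\rho/2$, and call the result $\sigma'$. Put $V=H(P^b_\sigma,P^b_{\sigma'})$.

We first bound $\Ex V$ from below. Fix the matching. A pair $u$ acts on functions of the labels by the operator
\[
M_u=(1-\rho/2)\,\mathrm{Id}+(\rho/2)\,\mathrm{Swap}_u .
\]
These operators commute, are self-adjoint, and have spectrum in $[0,1]$. The conditional mean of $V$ is $2\,\Ex\langle F,(\mathrm{Id}-\prod_uM_u)F\rangle$, so it can only decrease if some pairs are suppressed. Keep only the pairs with exactly one end in $T$. Their effect on $\sigma_T$ is to resample the labels in a random set $B$ independent of $\sigma$.

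For $I\subseteq T$, expose the partners of the still unmatched elements of $I$ one at a time. There are at least $|I|/2$ steps. At each step, at least $2n$ of the fewer than $4n$ available partners lie outside $T$, so the element joins $B$ with conditional probability at least $\rho/4$. Hence
\[
\Pr(B\cap I\ne\emptyset)\ge1-e^{-\rho|I|/8}\ge\tfrac19\min\{1,\rho|I|\}.
\]
By \eqref{eq:resample} and \eqref{eq:weights}, $\Ex V\gtrsim\min\{1,dE\}$.

We next bound $\Ex V$ from above. Let $\ell$ be the common size of $\sigma$ and $\sigma'$, and let $d'$ be their distance. Then $\Ex d'=2n\cdot(\rho/2)\cdot2v\le2d$. The law of $(\sigma,\sigma')$ is invariant under permutations, so $\Ex[V\mid\ell,d']=\phi_b(\ell,d')$.

Let $\mathcal G$ be the event that $\ell\ge k$ and $4n-\ell\ge n-k$. The value of $V$ is determined by the matching, the exchanges, and the labels of $T$ and its partners. Given these, at least $2n$ labels are still independent Bernoulli$(p)$ variables. Since $k$ is a median of $\mathrm{Bin}(n,p)$, the first $n$ of them contain at least $k$ ones with probability at least $1/2$. Independently, the next $n$ contain at least $n-k$ zeros with probability at least $1/2$. Thus $\Ex[V1_{\mathcal G}]\ge\frac14\Ex V$.

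Let $\Phi$ be the largest value of $\phi_{b'}(k,d)$ over the vectors $b'\in\R^n$ obtained by deleting entries of $b$. Since $n-k\ge2d$, parts (b) and (c) of Lemma \ref{lem:compare} apply on $\mathcal G$. They give
\[
\tfrac14\Ex V\le\Ex[\phi_b(\ell,d')1_{\mathcal G}]\le\Ex[8+2d'/d]\,\Phi\le12\,\Phi .
\]
Up to the order of its entries, the maximizing $b'$ is $a$ with some entries set to zero.
\end{pf}

\begin{theorem}\label{thm:main}
Let $(f_1,f_2)$ be $E$-separated, and let $0<\delta<1$. There is a design under which maximum likelihood decoding has error probability at most $\delta$ with
\[
m\lesssim1+\frac{k\log(n/k)}{1+E}+\frac{\log(n/\delta)}E
\]
measurements.
\end{theorem}

\begin{pf}
If $E>1$, we keep the given design and argue as in \cite{XL}. By \eqref{eq:IC} and (F2), the error probability is at most $\binom nke^{-mE/2}$, which proves the claim.

Now let $E\le1$, and put $d_0=\min\{k,\lfloor1/E\rfloor\}$. Let $\mathcal D$ be the set of numbers $\lfloor k/2^j\rfloor$, $j\ge0$, that exceed $d_0$. We run Algorithm 2 with the vectors of Lemma \ref{lem:growth} and the weights
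\[
m_{d_0}=\left\lceil\frac CE\log\frac{3n}\delta\right\rceil,\qquad m_d=\left\lceil Cd\log\frac{3n}d\right\rceil\quad(d\in\mathcal D),
\]
where $C$ is a large universal constant. The function $x\log(3n/x)$ increases on $(0,n]$, so
\[
\sum_{d\in\mathcal D}m_d\lesssim\sum_{j\ge0}\frac k{2^j}\log\frac{3n2^j}k\lesssim k\log\frac nk .
\]
Thus $m$ has the stated order.

By (F2), a given set at distance $d'$ from the true one has at least the true likelihood with probability at most $e^{-\Gamma(d')}$, where
\[
\Gamma(d')=\tfrac12\sum_dm_d\,\phi_{b^{(d)}}(k,d').
\]
We claim that, for $C$ large enough,
\begin{equation}\label{eq:Gamma}
\Gamma(d')\ge3d'\log(3n/d')+\log(1/\delta)\qquad(1\le d'\le k).
\end{equation}

Suppose first that $d'\le d_0$. Lemma \ref{lem:compare}(b), with the two distances interchanged, gives
\[
\phi_{b^{(d_0)}}(k,d')\ge\frac{d'}{10d_0}\,\phi_{b^{(d_0)}}(k,d_0)\gtrsim d'E .
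\]
So the term $d=d_0$ alone gives \eqref{eq:Gamma}.

Suppose next that $d'>d_0$. By Lemma \ref{lem:compare}(a) and the previous case, $\phi_{b^{(d_0)}}(k,d')\ge\frac14\phi_{b^{(d_0)}}(k,1)\gtrsim E$. So the term $d=d_0$ contributes at least $\log(1/\delta)$. There is also a $d\in\mathcal D$ with $d'\le d\le2d'$, and it satisfies $d>1/E$. Hence $\phi_{b^{(d)}}(k,d')\ge\frac1{12}\phi_{b^{(d)}}(k,d)\gtrsim1$, and this term contributes at least $3d'\log(3n/d')$. This proves \eqref{eq:Gamma}.

There are $\binom k{d'}\binom{n-k}{d'}\le(3n/d')^{2d'}$ sets at distance $d'$. The error probability is therefore at most
\[
\delta\sum_{d'=1}^k(3n/d')^{-d'}\le\delta\sum_{d'\ge1}9^{-d'}<\delta .
\]
\end{pf}

\section{Examples in Which Neither Term Can Be Reduced}\label{sec:examples}

Fix $n$, $k$, $E>0$ and $\delta\le1/8$. We give one $E$-separated pair for each term of Theorem \ref{thm:main}. Both lower bounds allow each of the $m$ vectors to depend on earlier observations.

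\subsection{Example 1: every measurement reveals only one residue}

Let $q=\lfloor e^E\rfloor+1$, so that $E<\log q\le1+E$. We construct two densities for which any linear measurement, with arbitrary real coefficients, depends on $S$ only through one residue modulo $q$. We use characteristic functions made of triangles, a classical device \cite[Ch.~XV]{Feller}.

Let $\Lambda(x)=(1-|x|)_+$, and let $L$ be a large integer. Write $\widehat f(\omega)=\int e^{2\pi\mathrm i\omega x}f(x)\,dx$. Let $g$ be the probability density with $\widehat g(\omega)=\Lambda(8L\omega)$. Let $J(x)=\sum_{|z|<L}\Lambda(z/L)e^{-2\pi\mathrm izx}\ge0$ be the Fej\'er kernel. For $\alpha\in\{0,1\}$, put $f_{1+\alpha}(x)=g(x)J(x-\alpha/q)$. Then
\begin{equation}\label{eq:cf}
\widehat f_{1+\alpha}(\omega)=\sum_{|z|<L}\Lambda(z/L)\,e^{2\pi\mathrm iz\alpha/q}\,\Lambda\big(8L(\omega-z)\big).
\end{equation}
The triangles have disjoint supports, and the value at $\omega=0$ is one. So $f_1$ and $f_2$ are probability densities.

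\emph{Separation.} At each integer $z$, \eqref{eq:cf} tends to $e^{2\pi\mathrm iz\alpha/q}$ as $L\to\infty$. Hence a variable with density $f_{1+\alpha}$ converges in probability to $\alpha/q$ in $\R/\mathbb Z$. For an integer vector $a$, the observation then converges to $\langle a,1_S\rangle/q$ in $\R/\mathbb Z$.

Let $A$ be uniform on $\{0,\dots,q-1\}^n$. For $S\ne S'$, the two limits coincide with probability $1/q$. When they differ, the affinity of $P_S^A$ and $P_{S'}^A$ tends to zero. There are finitely many vectors and pairs, and $1/q<e^{-E}$. By \eqref{eq:IC}, $(f_1,f_2)$ is $E$-separated for large $L$.

\emph{Lower bound.} Let $a\in\R^n$ be arbitrary. By \eqref{eq:cf}, $\widehat P_S^a(\omega)$ vanishes for all $S$ unless some $z\in\mathbb Z^n$ satisfies $\|z\|_\infty<L$ and $\|\omega a-z\|_\infty<1/(8L)$. In that case,
\[
\widehat P_S^a(\omega)=\widehat P_\emptyset^a(\omega)\,e^{2\pi\mathrm i\langle z,1_S\rangle/q}.
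\]
Suppose that $z$ and $z'$ arise in this way from $\omega$ and $\omega'$. Since $\omega a$ and $\omega'a$ are parallel, for all $i,j$ we have
\[
|z_iz'_j-z_jz'_i|\le\frac{4L}{8L}+\frac2{(8L)^2}<1 .
\]
These integers therefore vanish. So all the vectors $z$ that arise are integer multiples of a single vector $z(a)\in\mathbb Z^n$. It follows that $P_S^a$ depends on $S$ only through $\langle z(a),1_S\rangle\bmod q$.

Each observation can thus be simulated from one residue and independent randomness. For each value of the randomness, a procedure with $m$ measurements has at most $q^m$ possible outputs. Averaging over $S$ gives $q^m\ge(1-\delta)\binom nk$, and so
\begin{equation}\label{eq:lower1}
m\gtrsim\frac{k\log(n/k)}{1+E}.
\end{equation}

This example also shows why our upper bounds must modify the given design. Take $E=1/2$, so that $q=2$. Consider the design that uses the above $A$ with probability $\epsilon$, and the zero vector otherwise. It has $IC\ge\epsilon(1-e^{-1/2})$ for all pairs, but each measurement carries mutual information at most $\epsilon\log2$. By Fano's inequality, this design needs $m\gtrsim k\log(n/k)/\epsilon$, which is the product of the two costs.

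\subsection{Example 2: binary random variables}

Let $u=\sqrt{1-e^{-E}}$. Let $f_1$ and $f_2$ be the Bernoulli laws with means $(1-u)/2$ and $(1+u)/2$. Their affinity is $e^{-E/2}$. The vector $a_j=2^j$ reveals all $n$ variables, so hypotheses at distance $d$ have affinity $e^{-dE}$. The pair is thus $E$-separated. For the lower bound, we may give the decoder all the $X_j^t$, after which adaptivity is irrelevant.

Applying (F2) to a pair at distance one gives $e^{-mE}\le2\sqrt\delta$. Since $\delta\le1/8$, this implies $mE\gtrsim\log(1/\delta)$. Next,
\[
\mathrm{KL}(f_2\|f_1)=u\log\frac{1+u}{1-u}=\sum_{j\ge1}\frac{2u^{2j}}{2j-1}\le-2\log(1-u^2)=2E .
\]
Consider the $n-k+1\ge3$ hypotheses that contain a fixed set $K$ of size $k-1$. Under each of them, the data have divergence at most $2mE$ from their law when only $K$ is anomalous. Fano's inequality gives $2mE\ge\frac78\log(n-k+1)-\log2\gtrsim\log n$. Hence
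\begin{equation}\label{eq:lower2}
m\gtrsim\frac{\log(n/\delta)}E .
\end{equation}

\section{Characterization of the Optimal Number of Samples}\label{sec:optimal}

Let $m^*(n,k,E,\delta)$ be the least $m$ such that every $E$-separated pair admits a procedure with $m$ linear measurements and error probability at most $\delta$. This is the best bound that can be stated in terms of the parameters used in \cite{XL}.

\begin{theorem}\label{thm:minimax}
For all $1\le k\le n/3$, $E>0$ and $0<\delta\le1/8$,
\[
m^*(n,k,E,\delta)\asymp1+\frac{k\log(n/k)}{1+E}+\frac{\log(n/\delta)}E .
\]
This holds whether or not adaptive measurements are allowed.
\end{theorem}

\begin{pf}
The upper bound is Theorem \ref{thm:main}. At least one measurement is always needed, and \eqref{eq:lower1} and \eqref{eq:lower2} give the other two terms.
\end{pf}

Our bounds are also optimal for individual pairs of distributions when the noise term dominates. Let $E^*$ be the supremum of all $E$ for which $(f_1,f_2)$ is $E$-separated.

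\begin{theorem}\label{thm:instance}
Let $(f_1,f_2)$ be any pair with $0<E^*\le1/k$, and let $0<\delta\le\min\{1/n,1/8\}$. Over all designs and decoders, the least number of measurements that achieves error probability $\delta$ is
\[
\asymp\frac{\log(1/\delta)}{E^*},
\]
and Algorithm 1 attains this order. If moreover $\beta=\int\sqrt{f_1f_2}>0$, then every non-adaptive sequence of vectors, whether or not it is i.i.d., needs
\[
m\gtrsim\frac{\log(1/\delta)}{(1+\log(1/\beta))\,E^*}.
\]
\end{theorem}

\begin{pf}
The upper bound is Theorem \ref{thm:separate} with $E=E^*/2$. Conversely, every design has a pair with $IC\le E^*$. By \eqref{eq:IC} and (F2), $e^{-mE^*}\le2\sqrt\delta$, which proves the first statement.

For the second, let $b\in\R^n$ be arbitrary. Applying \eqref{eq:IC} and Lemma \ref{lem:compare}(a) to a uniform permutation of $b$ gives
\[
E^*\ge\tfrac12\min_{1\le d\le k}\phi_b(k,d)\ge\tfrac18\phi_b(k,1).
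\]
For a pair at distance one, the affinity $x$ of $P^b_S$ and $P^b_{S'}$ is at least $\beta^2$ by data processing. Therefore
\[
-\log x\le(1-x)\big(1+\log(1/x)\big)\le\tfrac12H(P^b_S,P^b_{S'})\big(1+2\log(1/\beta)\big).
\]
Sum this over the $m$ vectors. Then average over the pairs at distance one and over any randomness in the vectors. By Jensen's inequality, some pair has total affinity at least $\exp\big(-4mE^*(1+2\log(1/\beta))\big)$. The claim follows from (F2).
\end{pf}

As an illustration of the condition $E^*\le1/k$, take $f_1=\mathcal N(0,1)$ and $f_2=\mathcal N(\mu,1)$. For a unit vector $a$, the Chernoff information between $K+i$ and $K+j$ is $\mu^2(a_i-a_j)^2/8$. The average of $(a_i-a_j)^2$ over $i\ne j$ is at most $2/(n-1)$. Jensen's inequality then gives $E^*\le\mu^2/(4(n-1))$, so the condition holds whenever $\mu^2\le4(n-1)/k$.

\section{Conclusion}\label{sec:conclusion}

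We have determined, up to a universal constant, how many mixed observations a given Chernoff information guarantees to be sufficient. For $E\le1$, the answer is the sum of $k\log(n/k)$ and $\log(n/\delta)/E$. One binary test per variable attains this order when $k\le n^{1-\Omega(1)}$ and $\delta\ge n^{-O(1)}$. Our constants are large, and we have not tried to optimize them. Several questions are left open.
\begin{itemize}
\item The critical sets are found by an existence argument, and we do not bound the offline cost of finding them or of computing the densities $Q_i^\alpha$. For which families of distributions can this be done efficiently?
\item Can a decoder without exhaustive search attain the term $k\log(n/k)$ when $k=n^{1-o(1)}$?
\item What is the optimal number of measurements for an individual pair $(f_1,f_2)$ when $E^*\gg1/k$?
\item Our measurements vary with time even if the given one does not. When does a single time-invariant vector achieve the additive bound?
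\end{itemize}

\begin{thebibliography}{99}
\bibitem{XL} W. Xu and L. Lai, ``Compressed hypothesis testing: to mix or not to mix?'' in \emph{Proc. 51st Allerton Conf.}, 2013, pp. 1443--1449; arXiv:1208.2311.
\bibitem{CXL} M. Cho, W. Xu and L. Lai, ``Compressed hypothesis testing: to mix or not to mix?'' arXiv:1609.07528.
\bibitem{TSP} ``Hypothesis testing for subset identification: a linear measurement scheme,'' \emph{IEEE Trans. Signal Process.}, vol. 73, pp. 4605--4621, 2025, doi:10.1109/TSP.2025.3622365.
\bibitem{Durgin} N. Durgin, R. Grotheer, C. Huang, S. Li, A. Ma, D. Needell and J. Qin, ``Compressed anomaly detection with multiple mixed observations,'' arXiv:1801.10264.
\bibitem{RMT} L. Ramesh, C. R. Murthy and H. Tyagi, ``Sample-measurement tradeoff in support recovery under a subgaussian prior,'' arXiv:1912.11247.
\bibitem{AAS} C. Aksoylar, G. Atia and V. Saligrama, ``Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach,'' arXiv:1304.0682.
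\bibitem{SC} J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: an information-theoretic framework,'' arXiv:1501.07440.
\bibitem{AJS} M. Aldridge, O. Johnson and J. Scarlett, ``Group testing: an information theory perspective,'' arXiv:1902.06002.
\bibitem{MM} M. B. Malyutov and P. S. Mateev, ``Screening designs for non-symmetric response function,'' \emph{Mat. Zametki}, vol. 27, pp. 109--127, 1980.
\bibitem{SCsep} J. Scarlett and V. Cevher, ``Near-optimal noisy group testing via separate decoding of items,'' arXiv:1710.08704.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Enflo} P. Enflo, ``On the nonexistence of uniform homeomorphisms between $L_p$-spaces,'' \emph{Ark. Mat.}, vol. 8, pp. 103--105, 1969.
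\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\end{thebibliography}

\end{document}
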